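\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}

\title{A note on the estimation error of Bass model parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

In the diffusion model of \citet{bass}, sales of a new product are driven by two parameters, one for innovation and one for imitation. Theorem 1 of \citet{note} asserts that, after a change of variables, maximum likelihood recovers both with mean squared error $\mathcal O(1/n)$ given $n$ adoptions, uniformly in the market size $m$ and the observation time.

\emph{That theorem is false as stated, so it has no proof at full strength.} In this note, we show that its bound fails for every estimator (Theorem~\ref{thm:false}). We then give a short proof of a corrected bound, valid on a compact parameter set under any pricing policy (Theorem~\ref{thm:main}). We recover the asserted rate when prices are set in advance and $n$ is a typical count comparable to $m$ (Theorem~\ref{thm:typical}). Finally, we show that the corrected bound cannot be improved in general (Theorem~\ref{thm:lower}).

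\section{The model}

The model is that of \citet{note}. Out of $m$ potential customers, $D_t$ have adopted by time $t$, with $D_0=0$. A non-anticipating policy sets the price $r_t$. Given parameters $\theta=(\alpha,\beta)$ with $\alpha,\beta>0$, the count moves from $i$ to $i+1$ at rate $\xi(i)x(r_t)$, where
\[
\xi(i):=(m-i)\,\mu_i(\theta),\qquad \mu_i(\theta):=\alpha+\beta\,\frac im .
\]
The price response $x$ is known, positive, and locally integrable along the price path. The true parameter is $\theta_0=(\alpha_0,\beta_0)$, and we abbreviate $\mu_i:=\mu_i(\theta_0)$.

We use the usual construction of such a process. Take independent exponential variables $E_0,\dots,E_m$ of mean one and put $t_0=0$. The adoption time $t_{i+1}$ is the first $s$ at which $\xi(i)\int_{t_i}^{s}x(r_v)\,\mathrm dv$ reaches $E_i$, and is infinite if there is no such $s$. On the event $\{D_t=n\}$, define the observable exposures
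\[
\tau_i:=(m-i)\int_{t_i}^{\min(t_{i+1},t)}x(r_s)\,\mathrm ds,\qquad i=0,\dots,n .
\]
Whatever the policy, every path in this event satisfies
\begin{equation}\label{eq:clock}
\mu_i\tau_i=E_i\quad (i<n),\qquad 0\le\mu_n\tau_n\le E_n .
\end{equation}

\section{Estimation}

\citet[Lemma E.3]{agrawal} obtained a lower bound of order $m^2/n^3$ for estimating $\beta$. They also questioned the analysis in a preprint of \citet{pricing}. \citet{baek} found the same order for unbiased estimation of the market size in relative error, and gave high-probability bounds for explicit estimators of the other parameters early in the diffusion. Our tools are standard. The upper bound combines strong concavity of the likelihood with concentration of the score, as \citet{moore} do for Poisson processes with linear intensity. The lower bounds use Le Cam's two-point method \citep[see][Chapter 2]{tsybakov}. The proofs below do not rely on any result from these works.

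For $\alpha\ne\beta$, \citet{note} use the coordinates $\theta'=(\alpha',\beta')$ given by
\[
\alpha':=\alpha-\beta,\quad \beta':=\frac{\beta}{\alpha-\beta},
\qquad\text{so that}\qquad
\alpha=\alpha'(1+\beta'),\quad \beta=\alpha'\beta' .
\]
On $\{D_t=n\}$ the log-likelihood is, up to terms free of the parameters,
\begin{equation}\label{eq:lik}
\LL_t(\theta)=\sum_{i=0}^{n-1}\ln\mu_i(\theta)-\sum_{i=0}^{n}\mu_i(\theta)\,\tau_i .
\end{equation}
Their theorem states that the maximum likelihood (ML) estimator $\hat\theta'_t$ over $\theta'\ge0$ satisfies
\begin{equation}\label{eq:claim}
\RR_{\theta_0}(t,n):=\EE_{\theta_0}\left[\|\hat\theta'_t-\theta'_0\|^2\mid D_t=n\right]\le\frac{\alpha_\theta}{n+1}
\qquad(t>0,\ n\ge2),
\end{equation}
with a constant $\alpha_\theta$ that may depend on $\theta_0$ but not on $m$, $t$ or $n$. (They write both $k$ and $n$ for the number of adoptions.) Norms are Euclidean, and we use the notation $\RR$ for other estimators too. Our first result refutes \eqref{eq:claim}.

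\begin{theorem}\label{thm:false}
Let the price be constant with $x=1$, and let $t>0$ and $2\le n<m$.
\begin{enumerate}
\item[(i)] Any maximizer of the likelihood over the quadrant $\theta'\ge0$, or over a rectangle $0\le\theta'\le\bar\theta'$, satisfies $\hat\alpha'_t\le n/((m-n)t)$.
\item[(ii)] Let $\theta'_0=(a,b)$ and $\theta'_1=(a,b+\delta)$ with $a,b,\delta>0$. Every estimator satisfies
\[
\RR_{\theta_0}(t,n)+\RR_{\theta_1}(t,n)\ge\frac{\delta^2}{2}\exp\left(-\frac{a\delta n^2t}{m}\right).
\]
\end{enumerate}
Consequently, even with $t$ held fixed, \eqref{eq:claim} fails for the ML estimator at every $\theta'_0>0$, and no other estimator satisfies it at both $\theta_0$ and $\theta_1$.
\end{theorem}

\begin{proof}
(i) We have $\mu_i(\theta)=\alpha'(1+(1+i/m)\beta')$ and $\sum_i\tau_i\ge(m-n)t$. Hence $\partial\LL_t/\partial\alpha'\le n/\alpha'-(m-n)t$, which is negative for $\alpha'>n/((m-n)t)$.

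(ii) Let $g_j$ be the density of $(t_1,\dots,t_n)$ given $D_t=n$ under $\theta_j$. On $\{0<t_1<\dots<t_n<t\}$ it is proportional to $\exp(-\int_0^t\xi(D_s)\,\mathrm ds)$. Since $\xi(i)=\alpha'(m-i)+\alpha'\beta'(m-i^2/m)$,
\[
g_1=\frac{e^{V}g_0}{\int e^Vg_0},\qquad\text{where}\quad
0\le V:=\frac{a\delta}{m}\int_0^tD_s^2\,\mathrm ds\le v:=\frac{a\delta n^2t}{m}.
\]
Thus $g_1\ge e^{-v}g_0$, and
\[
\RR_{\theta_0}(t,n)+\RR_{\theta_1}(t,n)\ge e^{-v}\int\left[(\hat\beta'_t-b)^2+(\hat\beta'_t-b-\delta)^2\right]g_0\ge e^{-v}\,\frac{\delta^2}{2}.
\]

For the last assertion, fix $t$, take $m=n^2$ and let $n\to\infty$. The right side of \eqref{eq:claim} tends to zero. However, (i) forces $\hat\alpha'_t\to0\neq\alpha'_0$ uniformly over the data, and the lower bound in (ii) is a positive constant.
\end{proof}

We now correct the statement. Fix a compact set $\Theta'\subset\mathbb R^2$ that contains $\theta'_0$ and on which $\alpha,\beta\ge0$. Put
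\[
M:=\max_{\Theta'}(\alpha+\beta),\qquad B:=\max_{\Theta'}|\beta'| .
\]
From here on, $\hat\theta'_t$ is any measurable maximizer of the likelihood over $\Theta'$, and $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$ is the same point in the original coordinates. The constant of \citet{note} likewise depends on deterministic bounds for the estimator. We show at the end that, without such bounds, a maximizer need not exist. Both $\alpha_0>\beta_0$ and $\alpha_0<\beta_0$ are allowed. The letter $C$ denotes constants that depend only on $\theta_0$, $M$ and $B$.

\begin{theorem}\label{thm:main}
Take any pricing policy, any $2\le n\le m$, and any fixed time or finite stopping time $t$ with $p:=\PP_{\theta_0}(D_t=n)>0$. Then
\begin{align}
\EE_{\theta_0}\left[(\hat\alpha_t-\alpha_0)^2+\frac{n^2}{m^2}(\hat\beta_t-\beta_0)^2\;\Big|\; D_t=n\right]&\le\frac{C}{n+1}\,\ln\frac ep,\label{eq:main1}\\
\RR_{\theta_0}(t,n)&\le\frac{C}{n+1}\cdot\frac{m^2}{n^2}\,\ln\frac ep.\label{eq:main2}
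\end{align}
In particular, if $t_n$ is almost surely finite, then at $t=t_n$ the logarithm equals one.
\end{theorem}

\begin{proof}
We first bound the error on each path in $\{D_t=n\}$. Let
\[
u:=\left(\hat\alpha_t-\alpha_0,\ \frac nm(\hat\beta_t-\beta_0)\right),\qquad z_i:=\left(1,\frac in\right),
\]
so that $\mu_i(\hat\theta_t)-\mu_i=u\cdot z_i$. Define, on the whole probability space,
\[
S=(S_1,S_2):=\sum_{i<n}\frac{\alpha_0}{\mu_i}(1-E_i)\,z_i,\qquad W:=\max\{|S_1|,|S_2|,E_n\}.
\]
The second derivative of $\ln$ is at most $-1/M^2$ on $(0,M]$. Taylor's formula, \eqref{eq:lik} and \eqref{eq:clock} therefore give
\[
0\le\LL_t(\hat\theta_t)-\LL_t(\theta_0)\le\frac{u\cdot S}{\alpha_0}-(u\cdot z_n)\,\tau_n-\frac1{2M^2}\sum_{i<n}(u\cdot z_i)^2 .
\]
As $\tau_n\le E_n/\alpha_0$, the first two terms on the right total at most $3\|u\|W/\alpha_0$. The matrix $\frac1n\sum_{i<n}z_iz_i^{\top}$ has determinant $(n^2-1)/(12n^2)\ge1/16$ and trace at most $2$, so the last sum is at least $n\|u\|^2/32$. Hence
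\begin{equation}\label{eq:path}
\|u\|\le KW/n,\qquad K:=192M^2/\alpha_0 .
\end{equation}

Next we bound $W$, whose law involves neither the policy nor $t$. Each $S_j$ is a sum of the $n$ independent variables $1-E_i$ with deterministic weights in $[0,1]$, and
\[
\EE\, e^{s(1-E_i)}=\frac{e^s}{1+s}\le e^{s^2}\qquad(|s|\le1/2).
\]
For $0\le\delta\le1$, Chernoff's bound with $s=\pm\delta/2$ gives $\PP(|S_j|>n\delta)\le2e^{-n\delta^2/4}$. Also $\PP(E_n>n\delta)\le e^{-n\delta^2/4}$. By \eqref{eq:path},
\[
\PP_{\theta_0}(\|u\|>K\delta,\ D_t=n)\le5e^{-n\delta^2/4}.
\]
This holds for $\delta>1$ too, because $\|u\|\le\sqrt2M\le K$. Dividing by $p$ and integrating over $y=\delta^2$ proves \eqref{eq:main1}:
\[
\EE_{\theta_0}\left[\|u\|^2\mid D_t=n\right]\le K^2\int_0^\infty\min\left\{1,\frac5p\,e^{-ny/4}\right\}\mathrm dy=\frac{4K^2}{n}\left(1+\ln\frac5p\right).
\]

Finally, the identities
\[
\hat\alpha'_t-\alpha'_0=(\hat\alpha_t-\alpha_0)-(\hat\beta_t-\beta_0),\qquad
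\alpha'_0(\hat\beta'_t-\beta'_0)=(\hat\beta_t-\beta_0)-\hat\beta'_t(\hat\alpha'_t-\alpha'_0)
\]
show that
\begin{equation}\label{eq:transfer}
\|\hat\theta'_t-\theta'_0\|\le\left(2+\frac{1+2B}{|\alpha'_0|}\right)\frac mn\,\|u\|,
\end{equation}
and \eqref{eq:main2} follows.
\end{proof}

If one of $\alpha',\beta'$ is known, we may take $\Theta'$ to be a segment. The error in the other coordinate is then a constant multiple of $\hat\alpha_t-\alpha_0$, and \eqref{eq:main1} bounds it without the factor $m^2/n^2$.

When prices do not react to sales, the logarithm can be removed at fixed times for typical counts. This gives \eqref{eq:claim} in its original form, with both parameters unknown.

\begin{theorem}\label{thm:typical}
Let the price path be deterministic, and fix $t>0$ and $\varepsilon>0$. If $n\ge2$ satisfies
\begin{equation}\label{eq:typical}
\varepsilon m\le n\le(1-\varepsilon)m\qquad\text{and}\qquad p:=\PP_{\theta_0}(D_t=n)\ge\varepsilon/\sqrt m,
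\end{equation}
then \eqref{eq:claim} holds with a constant that depends only on $\theta_0$, $M$, $B$ and $\varepsilon$.
\end{theorem}

\begin{proof}
By \eqref{eq:path} and \eqref{eq:transfer}, it suffices to show that $\EE[W^2\mid D_t=n]=\mathcal O(n)$. We split the sum $S$ into two halves, a familiar device for conditioned random walks. With $Y_i:=E_i/\xi(i)$ and the deterministic number $X:=\int_0^tx(r_s)\,\mathrm ds$,
\[
A:=\{D_t=n\}=\Big\{\sum_{i<n}Y_i\le X<\sum_{i\le n}Y_i\Big\}.
\]
Let $I$ be either the even or the odd indices in $\{0,\dots,n-1\}$. Its complement $J$ in $\{0,\dots,n\}$ contains $n$ and has $k\ge\max\{2,n/2\}$ elements. Let $g$ be the continuous density of $\sum_{i\in J}Y_i$. Since $\xi(i)\le mM$, Fourier inversion and Bernoulli's inequality give
\[
\sup g\le\frac{mM}{2\pi}\int_{\mathbb R}\frac{\mathrm ds}{(1+s^2)^{k/2}}\le\frac{mM}{2\pi}\int_{\mathbb R}\frac{\mathrm ds}{1+ks^2/2}=\frac{mM}{\sqrt{2k}}\le\frac{mM}{\sqrt n}.
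\]
For $Z:=\sum_{i\in J\setminus\{n\}}Y_i$ and any real $y$,
\[
\PP(Z\le y<Z+Y_n)=\EE\left[e^{-\xi(n)(y-Z)}\mathbf 1_{\{Z\le y\}}\right]=g(y)/\xi(n).
\]
Taking $y=X-\sum_{i\in I}Y_i$ and using $\xi(n)\ge\varepsilon m\alpha_0$, we obtain
\[
\PP\left(A\mid (E_i)_{i\in I}\right)\le q:=\frac{M}{\varepsilon\alpha_0\sqrt n}.
\]
The part $S^I$ of $S$ indexed by $I$ is a function of $(E_i)_{i\in I}$, so $\EE[\|S^I\|^2\mathbf 1_A]\le q\,\EE\|S^I\|^2\le2q|I|$. Combining the two halves gives $\EE[\|S\|^2\mathbf 1_A]\le4nq$. Moreover $\EE E_n^2=2\le2nq$. Hence $\EE[W^2\mid A]\le6nq/p$, and $q/p\le M/(\alpha_0\varepsilon^{5/2})$ by \eqref{eq:typical}.
\end{proof}

Condition \eqref{eq:typical} covers most outcomes in a large market. To see this, hold $X$ fixed and let $F\in(0,1)$ solve $H(F)=X$, where $H(y):=\int_0^y[(1-v)(\alpha_0+\beta_0v)]^{-1}\mathrm dv$. For $n/m$ bounded away from one, $\sum_{i<n}Y_i$ has mean $H(n/m)+\mathcal O(1/m)$ and variance $\mathcal O(1/m)$. By Chebyshev's inequality, for each $L\ge1$ and all large $m$, we have $|D_t-mF|\le L\sqrt m$ with probability $1-\mathcal O(L^{-2})$. The counts in this window with $p<\varepsilon/\sqrt m$ have total probability at most $(2L+1)\varepsilon$. Taking $L$ large and then $\varepsilon$ small, the observed count satisfies \eqref{eq:typical} with probability as close to one as we wish.

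The next result shows that both extra factors in \eqref{eq:main2} are needed. It is a form of the lower bound of \citet{agrawal}, applied to $\alpha'$.

\begin{theorem}\label{thm:lower}
Let the price be constant, let $2\le n<m$, and let $\theta_1:=(\alpha_0,\beta_0+\delta)$ with $\delta>0$. For any estimator $\tilde\alpha'$ based on the data up to $t_n$, there is $j\in\{0,1\}$ such that $A_j:=\{|\tilde\alpha'-\alpha'_j|\ge\delta/2\}$ satisfies
\[
\PP_{\theta_j}(A_j)\ge\frac14e^{-\kappa},\qquad\kappa:=\frac{\delta^2n^3}{12\alpha_0^2m^2}.
\]
\end{theorem}

\begin{proof}
The data are equivalent to $\tau_0,\dots,\tau_{n-1}$. These are independent exponentials, with rates $\mu_i$ under $\theta_0$ and $\nu_i:=\mu_i+\delta i/m$ under $\theta_1$. Call their joint densities $f_0$ and $f_1$. By the Cauchy--Schwarz inequality,
\[
2\int\min(f_0,f_1)\ge\left(\int\sqrt{f_0f_1}\right)^2=\prod_{i<n}\left(1+\frac{(\nu_i-\mu_i)^2}{4\mu_i\nu_i}\right)^{-1}\ge e^{-\kappa}.
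\]
Since $\alpha'_0-\alpha'_1=\delta$, the events $A_0$ and $A_1$ cover the sample space. Thus $\PP_{\theta_0}(A_0)+\PP_{\theta_1}(A_1)\ge\int\min(f_0,f_1)\ge e^{-\kappa}/2$.
\end{proof}

To compare this with \eqref{eq:main2}, let $\theta'_0$ be interior to $\Theta'$ and put $\delta^2=Lm^2/n^3$ with $L\ge1$, in the range where $\delta$ is small enough that $\theta'_1$ stays near $\theta'_0$. For $L=1$, the mean squared error at time $t_n$ is at least of order $m^2/n^3$ under one of the two parameters, although $p=1$. For general $L$, stop at $t_n$ if $A_j$ occurs and at $t_{n+1}$ otherwise. Under $\theta_j$ we then have $\ln(e/p)=\mathcal O(L)$, while the conditional error is at least $Lm^2/(4n^3)$. So, over the class of stopping times, no estimator improves on \eqref{eq:main2} by more than a constant factor.

The Fisher information explains why the change of variables does not help. With $c_i:=1+i/m$ and $w_i:=c_i/(1+c_i\beta')$, the information matrix for $\theta'$ at time $t_n$ is
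\[
\mathcal I=\sum_{i<n}\begin{pmatrix}1/\alpha'^2&w_i/\alpha'\\ w_i/\alpha'&w_i^2\end{pmatrix},
\qquad\text{so}\qquad
(\mathcal I^{-1})_{22}=\frac1{\sum_{i<n}(w_i-\bar w)^2},
\]
where $\bar w$ is the mean of $w_0,\dots,w_{n-1}$. \citet{note} compute $1/\mathcal I_{22}$, which has order $1/n$ and is the relevant quantity when $\alpha'$ is known. For joint estimation the relevant quantity is $(\mathcal I^{-1})_{22}$. It has order $m^2/n^3$, because the $w_i$ increase in steps of order $1/m$. Their proof has the same gap, since it compares likelihoods with one coordinate held at its true value. It also applies an unconditional likelihood-ratio bound after conditioning on $D_t=n$. These two steps correspond to the two extra factors in \eqref{eq:main2}.

Lastly, some restriction on the parameter set is needed for the ML estimator to exist. Take a constant price and $2\le n<m$, and put $\bar c:=\sum_{i\le n}c_i\tau_i/\sum_{i\le n}\tau_i$. Maximizing \eqref{eq:lik} over $\alpha'>0$ leaves $\sum_{i<n}\ln[(1+c_i\beta')/(1+\bar c\beta')]$ plus a constant. The derivative in $\beta'\ge0$ has the sign of $\sum_{i<n}(c_i-\bar c)/(1+c_i\beta')$. If $\bar c<1+1/(3m)$, the term $i=1$ outweighs the term $i=0$ and all other terms are positive, so there is no maximizer over $\theta'\ge0$. This happens whenever $t_1$ is close enough to $t$, an event of positive probability given $D_t=n$.

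\begin{thebibliography}{9}

\bibitem[Agrawal et~al.(2021)]{agrawal}
S.~Agrawal, S.~Yin, and A.~Zeevi. Dynamic pricing and learning under the Bass model. arXiv:2103.05199, 2021.

\bibitem[Baek et~al.(2021)]{baek}
J.~Baek, V.~F. Farias, A.~Georgescu, R.~Levi, T.~Peng, D.~Sinha, J.~Wilde, and A.~Zheng. The limits to learning a diffusion model. arXiv:2006.06373, version of February 2021.

\bibitem[Bass(1969)]{bass}
F.~M. Bass. A new product growth for model consumer durables. \emph{Management Science}, 15(5):215--227, 1969.

\bibitem[Moore and Davenport(2018)]{moore}
M.~G. Moore and M.~A. Davenport. Estimation of Poisson arrival processes under linear models. arXiv:1803.00980, 2018.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zhang et~al.(2022a)]{note}
M.~Zhang, H.-S. Ahn, and J.~Uichanco. A note on estimating Bass model parameters. arXiv preprint, March 2022.

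\bibitem[Zhang et~al.(2022b)]{pricing}
M.~Zhang, H.-S. Ahn, and J.~Uichanco. Data-driven pricing for a new product. \emph{Operations Research}, 70(2):847--866, 2022.

\end{thebibliography}

\end{document}
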